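# Sandwiched Rényi Divergences with One Order per Party as Strong Converse Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao showed that sandwiched Rényi quantities of order between 1/2 and 1 give the strong converse exponents of smoothing, privacy amplification and decoupling. We ask what happens when the system being processed is divided among $m$ parties who act locally. We find that every party receives its own order in $[\frac12,1]$, and that the orders combine through a nested Schatten quasi-norm into an additive divergence. For finite-dimensional i.i.d. states under the fidelity criterion, this gives exact single-letter strong converse exponents for (a) simultaneous smoothing of marginals, with product references and rates that add over the parties, (b) distributed privacy amplification against a quantum adversary, and (c) multiparty state merging. It also gives an exact, regularized formula for (d) multiparty decoupling. The main tool is a quantum change of measure based on a single-copy tilted state.

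## I. Introduction

Rényi divergences describe how quickly an information-processing task fails when it is run at an impossible rate. For quantum tasks judged by the fidelity, the relevant one is the sandwiched divergence [1, 2],

$$D^*_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$

Li and Yao [3] proved that smoothing the max-relative entropy at rate $r$ has strong converse exponent $\sup_{1/2\le\alpha<1}\frac{1-\alpha}\alpha\{D^*_\alpha(\rho\|\sigma)-r\}$. They found formulas of the same shape for privacy amplification and decoupling.

In each of these tasks one party holds the whole system. Suppose instead that $m$ parties hold its parts $A_1,\dots,A_m$, each with its own rate. Every subset of parties then imposes a constraint, and these constraints involve overlapping marginals. The pinching maps used in [3] do not commute on overlapping systems. The difficulty is real: Collins [4] has shown that overlapping marginals cannot in general be made typical simultaneously.

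We show that the distributed problems nevertheless have exact solutions. Assign to party $j$ an order $\alpha_j\in[\frac12,1]$ and put $\theta_j=(1-\alpha_j)/\alpha_j\in[0,1]$. Section II defines a divergence $\Delta_\theta$ by nesting the parties according to their orders. It induces conditional entropies $\mathbf H^\downarrow_\theta$ and $\mathbf H^\uparrow_\theta$ and a regularized correlation measure $\mathbf I^{\rm reg}_\theta$. Our results, for i.i.d. states in finite dimension, are as follows.

- **Simultaneous smoothing** (Section III A). With a product reference that is positive definite on each party, and with the rate of a subset equal to the sum of its members' rates, the exponent is $\max_\theta\{\Delta_\theta-\theta\cdot r\}$ (Theorem 3).
- **Distributed privacy amplification** (Section III B). When correlated sources are hashed separately, the exponent is $\max_\theta\{\theta\cdot r-\mathbf H_\theta^\uparrow\}$ under the criterion of [3]. If the adversary's marginal is fixed, $\mathbf H^\downarrow_\theta$ replaces $\mathbf H^\uparrow_\theta$ (Theorem 4).
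- **Multiparty state merging** (Section III C). With free classical communication and net entanglement gains $r_j$, the exponent is $\max_\theta\{\theta\cdot r-\mathbf H_\theta^\downarrow\}$ (Theorem 5).
- **Multiparty decoupling** (Section III D). When party $j$ discards qubits at rate $r_j$ and the target is a fully product state, the exponent is $\max_\theta\{\mathbf I^{\rm reg}_\theta-2\theta\cdot r\}$ (Theorem 7).

The proof has two ideas. First, time sharing makes the exponent convex in the rates, so it suffices to compute its Legendre transform. For each $\theta$ this singles out one chain of subsets. Second, the minimizer defining $\Delta_\theta$ yields a tilted state on one copy. From its typical projections along the chain we construct an operator that satisfies all $2^m$ constraints and has asymptotically optimal fidelity. No log-Euclidean intermediate bound is needed.

*Prior works.* For $m=1$ these exponents are known. Besides [3], privacy amplification with a fixed marginal was solved for classical side information in [5, 6] and for quantum side information by Rubboli and Tomamichel [7]. State merging was solved by Berta, Cheng, Rubboli and Tomamichel [8]. Further single-party results appear in [9, 10]. For several parties, rate regions and one-shot bounds are given in [11–13]. We know of no exact strong converse exponent for these tasks with $m\ge2$ and a quantum reference system.

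Several of our tools have precedents. The quasi-norm is modelled on Pisier's factorization formula for vector-valued Schatten spaces [14], whose multi-index and two-index quasi-norm versions are studied in [15, 16]. Truncating nested marginals from the largest to the smallest is the method of Drescher and Fawzi [17]. Deriving additivity from a fixed-point equation follows Hayashi and Tomamichel [18], and the use of complex interpolation follows Beigi [19].

## II. Preliminaries

### A. Basic notation

All systems are finite-dimensional, and $\log$ has base two. Throughout, $\rho$ is a state on $RA_1\cdots A_m$. For $S\subseteq[m]=\{1,\dots,m\}$ we write $A_S$ for the joint system of the parties in $S$, and $r_S=\sum_{j\in S}r_j$. Subscripts denote marginals, $\pi$ is a maximally mixed state, and identity factors are often omitted. Negative powers are taken on the support, and a zeroth power is the identity.

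We write $\|\cdot\|_p$ for the Schatten (quasi-)norms and $\|\cdot\|$ for the operator norm. For positive semidefinite operators, normalized or not, put $F(\rho,\gamma)=\|\sqrt\rho\sqrt\gamma\|_1$. Then

$$F(YY^\dagger,ZZ^\dagger)=\|Z^\dagger Y\|_1. \tag{1}$$

We use Uhlmann's theorem, and the facts that $F$ is concave and monotone in each argument and does not decrease under channels.

A *reference* is a tuple $\boldsymbol\sigma=(\sigma_0,\sigma_1,\dots,\sigma_m)$, where $\sigma_0$ is a state on $R$ with $\operatorname{Tr}\rho_R\sigma_0>0$, and $\sigma_j$ is a positive definite operator on $A_j$ for $j\geq1$. We put $\sigma_S=\bigotimes_{j\in S}\sigma_j$. Tensor products of references are taken componentwise.

### B. Rényi quantities with several orders

Given $\theta\in[0,1]^m$, relabel the parties so that $\theta_1\ge\dots\ge\theta_m$. Set $\theta_0=1$, $\theta_{m+1}=0$ and

$$t_j=\theta_j-\theta_{j+1},\qquad C_j=RA_1\cdots A_j\qquad(0\le j\le m).$$

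Thus $t$ is a probability vector. We call $\theta$ *generic* if every $t_j$ is positive. Put $p_j=2/t_j$ for $j<m$, and $p_m=2/(1+t_m)$.

**Definition 1.** For $X\ge0$ on $C_m$, let

$$N_\theta(X)=\min\Big\{\prod_{j=0}^m\|a_j\|_{p_j}^2\ :\ X=(a_0a_1\cdots a_m)(a_0a_1\cdots a_m)^\dagger\Big\}, \tag{2}$$

where $a_j$ acts on $C_j$ and its norm is computed on $C_j$. For a reference $\boldsymbol\sigma$, put $\Sigma=\bigotimes_{j\geq1}\sigma_j^{\theta_j}$ and

$$\Delta_\theta(\rho\|\boldsymbol\sigma)=-\log N_\theta(X_\theta),\qquad X_\theta=(\sigma_0\otimes\Sigma)^{1/2}\rho\,(\sigma_0\otimes\Sigma)^{1/2}. \tag{3}$$

The minimum exists by compactness, after normalizing $a_0,\dots,a_{m-1}$. If $j<m$ and $t_j=0$, then $a_j$ can be absorbed into $a_{j+1}$, so ties in the labelling do not matter. Schatten $p$- and $q$-norms in dimension $d$ differ by a factor of at most $d^{|1/p-1/q|}$. Hence $\Delta_\theta$ is finite and continuous on $[0,1]^m$.

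The induced quantities are

$$\mathbf H^\downarrow_\theta(\rho)=-\Delta_\theta(\rho\|\rho_R,\mathbb 1,\dots,\mathbb 1),\qquad \mathbf H^\uparrow_\theta(\rho)=-\inf_{\sigma_0}\Delta_\theta(\rho\|\sigma_0,\mathbb 1,\dots,\mathbb 1),$$

$$\mathbf I^{\rm reg}_\theta(\rho)=\inf_{k\ge1}\ \inf_{\boldsymbol\omega}\ \frac1k\Delta_\theta(\rho^{\otimes k}\|\boldsymbol\omega),$$

where $\boldsymbol\omega$ ranges over the references for $\rho^{\otimes k}$ whose components are all states.

If $R$ is trivial and every $\theta_j$ equals $\frac{1-\alpha}\alpha$, then $N_\theta=\|\cdot\|_\alpha$ and $\Delta_\theta=\frac{1-\alpha}\alpha D^*_\alpha(\rho\|\sigma_{[m]})$. For $m=1$,

$$\mathbf H^\downarrow_\theta(\rho)=\log\inf_{\omega_R}\big\|\omega_R^{\frac{1-2\alpha}{2\alpha}}\rho_R^{1/2}\rho\,\rho_R^{1/2}\omega_R^{\frac{1-2\alpha}{2\alpha}}\big\|_\alpha ,$$

with the infimum over positive definite states. This is the club-sandwiched expression of [7].

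The following properties are proved in Section IV D.

**Proposition 2.**

1. $\Delta_\theta(\rho\otimes\tilde\rho\|\boldsymbol\sigma\otimes\tilde{\boldsymbol\sigma})=\Delta_\theta(\rho\|\boldsymbol\sigma)+\Delta_\theta(\tilde\rho\|\tilde{\boldsymbol\sigma})$.
2. $\Delta_\theta$ does not increase when local channels on $R,A_1,\dots,A_m$ are applied to both arguments, provided that the second argument remains a reference.
3. $\theta\mapsto\Delta_\theta$ is concave on the whole cube $[0,1]^m$.
4. If $X$ is diagonal in a product basis, $N_\theta(X)$ is its iterated $\ell_{1/2}(\ell_{\alpha_1}(\cdots\ell_{\alpha_m}))$ quasi-norm, with $R$ outermost and $\alpha_j=1/(1+\theta_j)$.

## III. Problems and Main Results

### A. Simultaneous smoothing

Given a reference $\boldsymbol\sigma$ and $\lambda\in\mathbb R^m$, call $\gamma\ge0$ *feasible* if

$$\gamma_{RA_S}\le2^{\lambda_S}\,\sigma_0\otimes\sigma_S\qquad\text{for all }S\subseteq[m]. \tag{4}$$

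Let $\mathfrak F(\rho\|\boldsymbol\sigma,\lambda)$ be the maximum of $F^2(\rho,\gamma)$ over feasible $\gamma$.

The constraint for $S=\emptyset$ makes $\gamma$ subnormalized. The smallest purified distance is therefore $\epsilon=\sqrt{1-\mathfrak F}$, and $\mathfrak F/2\le1-\epsilon\le\mathfrak F$. For $m=1$ and trivial $R$, $\epsilon$ is the smoothing quantity of [3].

**Theorem 3.** For every state $\rho$, reference $\boldsymbol\sigma$ and $r\in\mathbb R^m$,

$$\lim_{n\to\infty}-\frac1n\log\mathfrak F(\rho^{\otimes n}\|\boldsymbol\sigma^{\otimes n},nr)=\max_{\theta\in[0,1]^m}\{\Delta_\theta(\rho\|\boldsymbol\sigma)-\theta\cdot r\}.$$

The inequality "$\ge$" holds for every $n$ without the limit.

### B. Distributed privacy amplification

Let $\rho$ be classical on each $A_j$, with alphabet $\mathcal X_j$, and let the adversary hold $R$. Party $j$ applies a function $f_j:\mathcal X_j^n\to\mathcal Z_j$ with $\log|\mathcal Z_j|\ge nr_j$. Write $\mathcal P_f$ for the joint action of these functions and $Z=Z_1\cdots Z_m$. The best performances under the two usual criteria are

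$$\mathfrak P_n^\uparrow(r)=\sup_{f,\,\omega}F^2\big(\mathcal P_f(\rho^{\otimes n}),\omega_{R^n}\otimes\pi_Z\big),\qquad \mathfrak P_n^\downarrow(r)=\sup_fF^2\big(\mathcal P_f(\rho^{\otimes n}),\rho_R^{\otimes n}\otimes\pi_Z\big),$$

where $\omega$ ranges over all states on $R^n$.

**Theorem 4.** For such $\rho$, for $r\in[0,\infty)^m$ and for $\bullet\in\{\uparrow,\downarrow\}$,

$$\lim_{n\to\infty}-\frac1n\log\mathfrak P_n^\bullet(r)=\max_{\theta\in[0,1]^m}\{\theta\cdot r-\mathbf H^\bullet_\theta(\rho)\}.$$

### C. Multiparty state merging

Let $\psi_{RA_1\cdots A_mB}$ purify $\rho$. Sender $j$ holds $A_j^n$, a receiver holds $B^n$, and $R^n$ is inaccessible. Sender $j$ also shares with the receiver a maximally entangled state of Schmidt rank $K_j$.

The senders and the receiver perform an arbitrary LOCC protocol. Their target is $\psi^{\otimes n}$, with everything except $R^n$ at the receiver, together with a maximally entangled state of rank $K_j'$ between each sender $j$ and the receiver. Let $\mathfrak P_n^{\rm mer}(r)$ be the supremum of the squared fidelity with the target, subject to $\log(K_j'/K_j)\ge nr_j$ for all $j$. A negative $r_j$ is an entanglement cost.

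**Theorem 5.** For every state $\rho$ and $r\in\mathbb R^m$,

$$\lim_{n\to\infty}-\frac1n\log\mathfrak P_n^{\rm mer}(r)=\max_{\theta\in[0,1]^m}\{\theta\cdot r-\mathbf H^\downarrow_\theta(\rho)\}.$$

**Remark 6.** The exponents in Theorems 4 and 5 vanish exactly when $r_S\le H(A_S|R)_\rho$ for all $S$.

In the interior of this region, successive merging and time sharing succeed [11]. So the formula with $\mathbf H^\downarrow$ vanishes there, and by continuity on the boundary. The formula with $\mathbf H^\uparrow$ is nonnegative and no larger.

Suppose instead that $r_S>H(A_S|R)_\rho$ for some $S$. For privacy amplification, the result of [3] applied to $A_S$ gives a positive exponent. For merging, keep only normalization and the constraint for $S$ in (4), and apply the smoothing theorem of [3] with Theorems 3 and 5.

### D. Multiparty decoupling

Party $j$ appends a local catalyst $A_j'$ in a state of its choice, applies a unitary $A_j^nA_j'\to\bar A_j\tilde A_j$, and discards $\tilde A_j$. Let $\mathfrak P_n^{\rm dec}(r)$ be the supremum of the squared fidelity between the remaining state and a product state $\omega_{R^n}\otimes\omega_{\bar A_1}\otimes\cdots\otimes\omega_{\bar A_m}$. The supremum runs over all product states and all schemes with $\log|\tilde A_j|\le nr_j$.

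**Theorem 7.** For every state $\rho$ and $r\in[0,\infty)^m$,

$$\lim_{n\to\infty}-\frac1n\log\mathfrak P_n^{\rm dec}(r)=\max_{\theta\in[0,1]^m}\{\mathbf I^{\rm reg}_\theta(\rho)-2\theta\cdot r\}.$$

Pure catalysts suffice to attain this exponent.

## IV. Proof of the Strong Converse Exponent for Simultaneous Smoothing

The feasible operators are exactly those of the form $\sigma_0^{1/2}\gamma\,\sigma_0^{1/2}$, where $\gamma\geq0$ satisfies

$$\gamma_{RA_S}\le2^{\lambda_S}\,\mathbb 1_R\otimes\sigma_S\qquad\text{for all }S\subseteq[m]. \tag{5}$$

Put $\rho'=\sigma_0^{1/2}\rho\,\sigma_0^{1/2}$. By (1), $\mathfrak F$ is the maximum of $F^2(\rho',\gamma)$ subject to (5).

### A. Variational expression

For later use we allow an optimization over references. Let $\mathcal M_n$ be nonempty sets of references for $\rho^{\otimes n}$, with $\mathcal M_n\otimes\mathcal M_k\subseteq\mathcal M_{n+k}$. Define

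$$e(r)=\lim_{n\to\infty}-\frac1n\log\sup_{\boldsymbol\omega\in\mathcal M_n}\mathfrak F(\rho^{\otimes n}\|\boldsymbol\omega,nr),\qquad e^*(\theta)=\inf_{r\in\mathbb R^m}\{e(r)+\theta\cdot r\}.$$

**Proposition 8.** The limit exists, and $e(r)=\max_{\theta\in[0,1]^m}\{e^*(\theta)-\theta\cdot r\}$.

*Proof.* A small multiple of $\sigma_0\otimes\sigma_{[m]}$ is feasible, so $0<\mathfrak F\le1$. Rescaling $\gamma$ shows that, for $s\in[0,\infty)^m$,

$$\mathfrak F(\lambda)\le\mathfrak F(\lambda+s)\le2^{s_{[m]}}\,\mathfrak F(\lambda). \tag{6}$$

A tensor product of operators feasible for $\lambda$ and $\lambda'$ is feasible for $\lambda+\lambda'$. Hence $e$ exists and is finite by Fekete's lemma, and it is midpoint convex. By (6) it is continuous, and therefore convex.

Let $-\theta$ be a subgradient of $e$ at $r$. By (6), $\theta\in[0,1]^m$, and $e^*(\theta)=e(r)+\theta\cdot r$. For every other $\theta$ we have $e^*(\theta)\le e(r)+\theta\cdot r$ by definition. ∎

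In the rest of this section $\mathcal M_n=\{\boldsymbol\sigma^{\otimes n}\}$, and our aim is to show $e^*(\theta)=\Delta_\theta$. The next lemma supplies the tilted state.

**Lemma 9.** Let $\theta$ be generic and $Q=N_\theta(X_\theta)$. There is a state $\tau$ on $C_m$, with marginals $\tau_j$ on $C_j$, such that

$$X_\theta=Q\,T\tau T^\dagger,\qquad T=\tau_0^{t_0/2}\tau_1^{t_1/2}\cdots\tau_m^{t_m/2}. \tag{7}$$

*Proof.* Take a minimizer in (2). Write $a_0=|a_0^\dagger|u$ with $u$ unitary, absorb $u$ into $a_1$, and continue in this way. The last unitary cancels in $X_\theta$. We may thus assume that every $a_j$ is positive semidefinite. Put $\tau_j=a_j^{p_j}/\operatorname{Tr}a_j^{p_j}$.

For $j<m$ and Hermitian $h$ on $C_j$, replace $(a_j,a_{j+1})$ by $(a_je^{-xh},e^{xh}a_{j+1})$. The product is unchanged. For $a\ge0$, differentiating $\operatorname{Tr}(ae^{2xh}a)^{p/2}$ on the support of $a$ gives

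$$\frac d{dx}\Big|_{x=0}\ln\|e^{xh}a\|_p=\frac{\operatorname{Tr}ha^p}{\operatorname{Tr}a^p}.$$

Minimality therefore gives $\operatorname{Tr}h\tau_j=\operatorname{Tr}h\tau_{j+1}$ for every $h$. So the $\tau_j$ are the marginals of $\tau=\tau_m$. Substituting $a_j=\|a_j\|_{p_j}\tau_j^{1/p_j}$ yields (7). ∎

### B. Proof of the achievability part

**Proposition 10.** Let $\theta$ be generic. If (7) holds for some state $\tau$ and some $Q>0$, then $e^*(\theta)\le-\log Q$.

*Proof.* A hat denotes an $n$-th tensor power, and system labels refer to $n$ copies. Fix $\delta>0$ and put

$$h_j=H(\tau_j)\quad(0\le j\le m),\qquad c_j=-\operatorname{Tr}\tau_{A_j}\log\sigma_j\quad(1\le j\le m).$$

Let $\Pi_j$ be the spectral projection of $\hat\tau_j$ for the interval $[2^{-n(h_j+\delta)},2^{-n(h_j-\delta)}]$. Let $P_j$ be that of $\hat\sigma_j$ for $[2^{-n(c_j+\delta)},2^{-n(c_j-\delta)}]$. By the law of large numbers,

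$$\operatorname{Tr}\hat\tau\,\Pi_j^\perp\to0,\qquad\operatorname{Tr}\hat\tau P_j^\perp\to0. \tag{8}$$

Define the positive contractions

$$g_j=\big(2^{n(h_j+\delta)}\hat\tau_j\big)^{-t_j/2}\Pi_j,\qquad q_j=\big(2^{n(c_j-\delta)}\hat\sigma_j\big)^{\theta_j/2}P_j .$$

Our candidate is $\gamma=ZZ^\dagger$, where

$$Z=2^{n(h_0-\delta)/2}\,(q_1\otimes\cdots\otimes q_m)\,g_0g_1\cdots g_m\,\hat\tau^{1/2}.$$

*Step 1: the constraints.* Put $\eta^{(j)}=g_j\cdots g_m\hat\tau g_m\cdots g_j$ and $\mu_i=2^{n(h_{i-1}-h_i+2\delta)}$. We claim that

$$\eta^{(j)}_{C_jA_S}\le\Big(\prod_{i\in S}\mu_i\Big)\,\Pi_j\hat\tau_j\otimes\mathbb 1_{A_S}\qquad\text{for all }S\subseteq\{j+1,\dots,m\}. \tag{9}$$

This is clear for $j=m$. Assume it for some $j\geq1$, and note that $g_{j-1}$ acts on $C_{j-1}$ only. The claim at level $j-1$ for the set $S$ follows from

$$\operatorname{Tr}_{A_j}\Pi_j\hat\tau_j\le\hat\tau_{j-1},\qquad g_{j-1}\hat\tau_{j-1}g_{j-1}\le\Pi_{j-1}\hat\tau_{j-1}.$$

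The claim for $S\cup\{j\}$ follows from

$$\Pi_j\hat\tau_j\le2^{-n(h_j-\delta)}\mathbb 1,\qquad g_{j-1}^2\le\Pi_{j-1}\le2^{n(h_{j-1}+\delta)}\Pi_{j-1}\hat\tau_{j-1}.$$

This proves (9).

Now take $j=0$ and use $\Pi_0\hat\tau_0\le2^{-n(h_0-\delta)}\mathbb 1$. Conjugating by a contraction $q_i$ on a system that is traced out can only decrease a marginal. On a system that is kept, $q_i^2\le P_i\le2^{n(c_i+\delta)}\hat\sigma_i$. Hence $\gamma$ satisfies (5) on $n$ copies with $\lambda=nr$, where

$$r_i=h_{i-1}-h_i+c_i+3\delta. \tag{10}$$

*Step 2: the fidelity.* By (7), $\hat\rho'=YY^\dagger$ with $Y=Q^{n/2}\hat\Sigma^{-1/2}\hat T\hat\tau^{1/2}$. Define operators $W_j$ on $C_j$ by

$$W_0=\Pi_0,\qquad W_j=\hat\tau_j^{-t_j/2}\,\Pi_j\,(W_{j-1}\otimes P_j)\,\hat\tau_j^{t_j/2}.$$

Since $P_j$ commutes with operators on $C_{j-1}$, equation (1) gives

$$F^2(\hat\rho',\gamma)\ge|\operatorname{Tr}Z^\dagger Y|^2=Q^n\,2^{n\kappa}\,|\operatorname{Tr}\hat\tau W_m|^2, \tag{11}$$

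where

$$\kappa=h_0-\delta+\sum_{j\ge1}\theta_j(c_j-\delta)-\sum_{j\ge0}t_j(h_j+\delta).$$

Summation by parts gives $\sum_{j\geq0}t_jh_j=h_0+\sum_{j\ge1}\theta_j(h_j-h_{j-1})$. With (10), this shows

$$\kappa\ge\theta\cdot r-(4m+2)\delta. \tag{12}$$

*Step 3: $\operatorname{Tr}\hat\tau W_m\to1$.* The operators $W_j$ need not be bounded uniformly in $n$. We measure them instead in a weighted norm whose weight shifts along the chain. Put $u_j=(t_0+\dots+t_j)/2$ and

$$\varepsilon_j=\big\|\hat\tau_j^{u_j}(W_j-\mathbb 1)\hat\tau_j^{1/2-u_j}\big\|_2 .$$

Then $\varepsilon_0^2=\operatorname{Tr}\hat\tau\,\Pi_0^\perp$. For $j\ge1$, write $u=u_{j-1}\in(0,\frac12)$. The definition of $W_j$ gives

$$\hat\tau_j^{u_j}(W_j-\mathbb 1)\hat\tau_j^{1/2-u_j}=\Pi_j\hat\tau_j^{u}\big[(W_{j-1}-\mathbb 1)\otimes P_j-\mathbb 1\otimes P_j^\perp\big]\hat\tau_j^{1/2-u}-\Pi_j^\perp\hat\tau_j^{1/2}.$$

By Lemma 14 in the Appendix,

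$$\varepsilon_j\le\varepsilon_{j-1}+\big(\operatorname{Tr}\hat\tau P_j^\perp\big)^{1/2}+\big(\operatorname{Tr}\hat\tau\,\Pi_j^\perp\big)^{1/2}.$$

Thus $\varepsilon_m\to0$ by (8). Since $u_m=\frac12$, the Cauchy–Schwarz inequality gives $|\operatorname{Tr}\hat\tau W_m-1|\le\varepsilon_m$.

Equations (11) and (12) now yield $e(r)+\theta\cdot r\le-\log Q+(4m+2)\delta$. As $\delta$ is arbitrary, the proposition follows. ∎

### C. Proof of the optimality part

**Proposition 11.** For every state $\rho$, reference $\boldsymbol\sigma$, $\lambda\in\mathbb R^m$ and $\theta\in[0,1]^m$,

$$-\log\mathfrak F(\rho\|\boldsymbol\sigma,\lambda)\ge\Delta_\theta(\rho\|\boldsymbol\sigma)-\theta\cdot\lambda.$$

*Proof.* By continuity we may take $\theta$ generic. Let $\gamma$ satisfy (5), and take $Q$ and $\tau$ from Lemma 9. Then

$$F(\rho',\gamma)=Q^{1/2}\|\gamma^{1/2}\Sigma^{-1/2}T\tau^{1/2}\|_1\le Q^{1/2}\|\gamma^{1/2}\Sigma^{-1/2}T\|_2. \tag{13}$$

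Put $\Lambda_j=\mathbb 1_R\otimes\bigotimes_{1\le i\le j}2^{\lambda_i}\sigma_i$. These operators commute, they satisfy $\gamma_{C_j}\le\Lambda_j$, and $\prod_j\Lambda_j^{t_j}=2^{\theta\cdot\lambda}\Sigma$. For positive definite states $\omega_j$ on $C_j$ and $z\in\mathbb C^{m+1}$, define

$$G(z)=\gamma^{1/2}\Big(\prod_{j=0}^m\Lambda_j^{-z_j/2}\Big)\,\omega_0^{z_0/2}\cdots\omega_m^{z_m/2}.$$

By the three-lines theorem, $M(x)=\sup_{y\in\mathbb R^{m+1}}\|G(x+iy)\|_2$ is log-convex on $\mathbb R^{m+1}$.

Let $x$ be the $k$-th vertex of the probability simplex. Then

$$G(x+iy)=\gamma^{1/2}\Lambda_k^{-1/2}\,U\,V\,\omega_k^{1/2}\,V',$$

where $U$ is a tensor product of single-party unitaries, $V$ is a unitary on $C_k$, and $V'$ is unitary. The operator $UV\omega_kV^\dagger U^\dagger$ is a state $\omega'$ on $C_k$ tensored with the identity. Therefore

$$\|G(x+iy)\|_2^2=\operatorname{Tr}\big[\Lambda_k^{-1/2}\gamma_{C_k}\Lambda_k^{-1/2}\omega'\big]\le1.$$

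It follows that $M(t)\le1$. Letting $\omega_j\to\tau_j$ gives $\|\gamma^{1/2}\Sigma^{-1/2}T\|_2^2\le2^{\theta\cdot\lambda}$. Inserting this in (13) proves the claim. ∎

### D. Last step

*Proof of Theorem 3.* Tensoring factorizations in (2) shows that $\Delta_\theta(\rho^{\otimes n}\|\boldsymbol\sigma^{\otimes n})\ge n\Delta_\theta(\rho\|\boldsymbol\sigma)$. Proposition 11 then gives the bound for finite $n$, and hence $e^*(\theta)\ge\Delta_\theta$ on the cube.

Lemma 9 and Proposition 10 give equality at generic $\theta$. The function $e^*$ is concave and finite on the cube, so it is continuous in the interior, and equality holds there by density. At a boundary point, concavity bounds $e^*$ from above by its limit along a segment from the interior. This limit is $\Delta_\theta$. Thus

$$e^*(\theta)=\Delta_\theta(\rho\|\boldsymbol\sigma)\qquad\text{for all }\theta\in[0,1]^m, \tag{14}$$

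and Proposition 8 completes the proof. ∎

*Proof of Proposition 2.* Concavity follows from (14). So does monotonicity, because local channels preserve (4) and do not decrease $F$.

For the other two statements we may assume, by continuity, that $\theta$ is generic. Any solution $(Q,\tau)$ of (7) provides a factorization of value $Q$ in (2). With Proposition 10 and (14),

$$-\log Q\le\Delta_\theta=e^*(\theta)\le-\log Q.$$

So *every* solution of (7) has $Q=N_\theta(X_\theta)$. Tensor products of solutions are solutions, which proves additivity.

For diagonal operators, (7) reads

$$X(x_0,\dots,x_m)=Q\,\tau(x_0)^2\prod_{j\ge1}\tau(x_j|x_0,\dots,x_{j-1})^{1/\alpha_j}.$$

Normalizing successively in $x_m,\dots,x_0$ solves this equation, with $Q$ equal to the iterated quasi-norm. Every nonzero $X\geq0$ is a multiple of some $X_\theta$, so statement 4 follows. ∎

As an example, let $R$ be trivial and $\rho_{A_1A_2}$ pure. Equation (7) is solved by a pure $\tau$ with the same Schmidt bases, and

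$$\mathbf H^\downarrow_\theta(\rho)=\log\|\rho_{A_1}\|_{1/(1+|\theta_1-\theta_2|)}.$$

The entanglement between the two parties is thus detected precisely when their orders differ.

## V. Proof of the Strong Converse Exponent for Distributed Privacy Amplification

### A. Reduction to smoothing

**Proposition 12.** Let $\rho$ be classical on $A_1,\dots,A_m$, and let $\omega$ be a state on $R$. Fix output sizes $M_j=|\mathcal Z_j|$, and put

$$\lambda_j=-\log M_j,\qquad D=|R|\prod_j|\mathcal X_j|M_j,\qquad L=6+m+2\log D.$$

With $\mathfrak F=\mathfrak F(\rho\|(\omega,\mathbb 1,\dots,\mathbb 1),\lambda)$,

$$L^{-m}\,\mathfrak F\le\max_fF^2(\mathcal P_f(\rho),\omega\otimes\pi_Z)\le\mathfrak F .$$

All three terms vanish when $\operatorname{Tr}\rho_R\omega=0$, so such $\omega$ can be ignored.

*Proof.* Write $M_S=\prod_{j\in S}M_j$.

*Achievability.* Take an optimal $\gamma$ in the form (5), so that $\|\gamma_{RA_S}\|\le1/M_S$. After dephasing, it is classical on the $A_j$. We hash $\gamma$ one party at a time, and keep the name $A_j$ for the output system. We show that after $j$ steps all the norm bounds hold with an extra factor $L^j$.

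At step $j$, choose $f_j$ uniformly among all functions. Marginals that omit $A_j$ are unchanged. For $S\not\ni j$, let $\gamma^x$ be the block of the current marginal on $RA_SA_j$ at the symbol $x\in\mathcal X_j$. After hashing, the block at $z$ is

$$\sum_x1[f_j(x)=z]\,\gamma^x .$$

The summands are independent. Each of them, and the sum of their means, is at most $L^{j-1}/(M_jM_S)$ times the identity. By Lemma 15, the norm of the sum exceeds $L^j/(M_jM_S)$ with probability at most $D2^{-L}$. There are at most $2^mD$ pairs $(S,z)$, so some $f_j$ satisfies all the bounds.

After $m$ steps, $\mathcal P_f(\omega^{1/2}\gamma\,\omega^{1/2})\le L^m\omega\otimes\pi_Z$. The monotonicity properties of $F$ give the lower bound.

*Optimality.* Fix $f$ and let $V|x\rangle=|x\rangle|f(x)\rangle$, where now $x=(x_1,\dots,x_m)$. By Uhlmann's theorem, $\omega\otimes\pi_Z$ has an extension $\eta$ with

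$$F(V\rho V^\dagger,\eta)=F(\mathcal P_f(\rho),\omega\otimes\pi_Z).$$

Let $\gamma$ be $V^\dagger\eta V$ dephased on the $A_j$. Then $F(\rho,\gamma)$ is at least this fidelity. The block of $\gamma_{RA_S}$ at $x_S$ is

$$\sum_{x_{S^c}}\langle x,f(x)|\eta|x,f(x)\rangle\le\langle f_S(x_S)|\eta_{RZ_S}|f_S(x_S)\rangle=\omega/M_S .$$

Hence $\gamma$ is feasible. ∎

### B. Optimizing the adversary's state

**Lemma 13.** If $\mathcal M_n$ consists of all references $(\omega_{R^n},\mathbb 1,\dots,\mathbb 1)$, then $e^*(\theta)=-\mathbf H^\uparrow_\theta(\rho)$.

*Proof.* Choosing $\omega=\sigma_0^{\otimes n}$ and using (14) gives "$\le$".

Conversely, let $\gamma$ be feasible for $\omega$. By concavity of $F$, we may average both over permutations of the $n$ copies. Put $v=(n+1)^{|R|^2}$. By the de Finetti reduction [20], every permutation-invariant state on $R^n$ is at most $v\Omega$, for a fixed mixture $\Omega$ of i.i.d. states. In particular $\Omega$ is invertible. By Carathéodory's theorem we can write

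$$\Omega=\sum_{i=1}^v\Omega_i,\qquad\Omega_i=w_i\,\nu_i^{\otimes n},$$

with states $\nu_i$ and a probability vector $w$.

The operator $\gamma/v$ is feasible for $\Omega$. Put $b_i=\Omega_i\Omega^{-1}$. Then $\sum_ib_i=\mathbb 1$ and $b_i\Omega b_i^\dagger\le\Omega_i$. So $b_i\gamma b_i^\dagger/(vw_i)$ is feasible for $\nu_i^{\otimes n}$ whenever $w_i>0$. By (1), the triangle inequality and Cauchy–Schwarz,

$$F^2(\rho^{\otimes n},\gamma)\le\Big(\sum_iF(\rho^{\otimes n},b_i\gamma b_i^\dagger)\Big)^2\le v^2\max_i\mathfrak F\big(\rho^{\otimes n}\|(\nu_i^{\otimes n},\mathbb 1,\dots,\mathbb 1),nr\big).$$

The finite-$n$ bound in Theorem 3 now gives $e(r)\ge-\mathbf H^\uparrow_\theta(\rho)-\theta\cdot r$ for all $r$. ∎

*Proof of Theorem 4.* Apply Proposition 12 to $\rho^{\otimes n}$. For achievability take $M_j=\lceil2^{nr_j}\rceil$, so that $L=O(n)$. By (6), rounding costs a constant factor, and larger output sizes only lower the upper bound.

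Thus, uniformly in $\omega$, the best performance is within a polynomial factor of $\mathfrak F$ at $\lambda=-nr$. The case $\downarrow$ follows from Theorem 3. The case $\uparrow$ follows from Proposition 8 and Lemma 13. ∎

## VI. Proof of the Strong Converse Exponent for Multiparty State Merging

In this section $\rho$, $\psi$ and all system labels stand for $n$ copies. Put $\mathfrak F_n=\mathfrak F(\rho\|(\rho_R,\mathbb 1,\dots,\mathbb 1),-nr)$. By Theorem 3, it suffices to show that

$$\mathfrak F_n/\mathrm{poly}(n)\le\mathfrak P_n^{\rm mer}(r)\le\mathfrak F_n .$$

### A. Proof of the achievability part

Choose powers of two $K_j,K_j'=2^{O(n)}$ with $K_jK_j'\ge|A_j|$ and $\log(K_j'/K_j)=\lceil nr_j\rceil$. By (5) and (6), there is $\gamma\ge0$ with

$$\|\gamma_{RA_S}\|\le\prod_{j\in S}\frac{K_j}{K_j'}\quad\text{for all }S,\qquad F^2(\rho,\rho_R^{1/2}\gamma\rho_R^{1/2})\ge2^{-m}\mathfrak F_n .$$

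For $j=1,\dots,m$ in turn, apply Lemma 16 to the current marginals on $RA_SA_j$ with $S\not\ni j$. Take $|\bar A_j|=K_j'$ and $|\tilde A_j|=K_j$, and trace out $\tilde A_j$. Each step replaces the factor $K_j/K_j'$ in the norm bounds by $1/K_j'$, at the cost of a common factor $L=O(n)$. The resulting product channel $\mathcal N$ therefore satisfies $\mathcal N(\gamma)\le L^m\mathbb 1_R\otimes\pi_{\bar A}$, where $\bar A=\bar A_1\cdots\bar A_m$. Hence

$$F^2(\mathcal N(\rho),\rho_R\otimes\pi_{\bar A})\ge(2L)^{-m}\mathfrak F_n .$$

In the protocol, sender $j$ applies its isometry and teleports $\tilde A_j$, consuming entanglement of rank $K_j$. The receiver then holds the system that purifies $\mathcal N(\rho)$. The target is a purification of $\rho_R\otimes\pi_{\bar A}$. By Uhlmann's theorem, a local operation of the receiver attains the fidelity above.

### B. Proof of the optimality part

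An LOCC protocol has Kraus operators $E_y$ that are tensor products over the senders and the receiver. Let $\Phi$ be the initial entanglement and $\Psi$ the target vector. The performance is $\mathfrak P=\sum_y|\langle\Psi|E_y|\psi\otimes\Phi\rangle|^2$. Choose a unit vector $(c_y)$ with $\sum_yc_y\langle\Psi|E_y|\psi\otimes\Phi\rangle=\sqrt{\mathfrak P}$, and define a vector $w$ on $RA_{[m]}B$ by

$$\langle w|x\rangle=\sum_yc_y\langle\Psi|\rho_R^{-1/2}E_y|x\otimes\Phi\rangle .$$

Then $\langle w|\rho_R^{1/2}|\psi\rangle=\sqrt{\mathfrak P}$.

Fix $S$, and consider the cut that separates $R$ and the senders in $S$ from everyone else. Let $x$ be a unit product vector across this cut. Then $E_y(x\otimes\Phi)$ has Schmidt rank at most $\prod_{j\in S}K_j$. The Schmidt coefficients of $\rho_R^{-1/2}\Psi$ are at most $\prod_{j\in S}(K_j')^{-1/2}$. Consequently

$$|\langle w|x\rangle|\le\prod_{j\in S}\sqrt{\frac{K_j}{K_j'}}\ \sum_y|c_y|\,\|E_y(x\otimes\Phi)\|\le2^{-nr_S/2}.$$

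So the marginal of $|w\rangle\langle w|$ on $RA_S$ is at most $2^{-nr_S}\mathbb 1$, for every $S$. The operator $\gamma=\rho_R^{1/2}\operatorname{Tr}_B|w\rangle\langle w|\,\rho_R^{1/2}$ is therefore feasible, and $F^2(\rho,\gamma)\ge\mathfrak P$. This proves Theorem 5. ∎

## VII. Proof of the Strong Converse Exponent for Multiparty Decoupling

### A. Variational expression

Let $\mathcal M_n$ consist of all references for $\rho^{\otimes n}$ whose components are states. Proposition 11 gives $e^*(\theta)\ge\mathbf I_\theta^{\rm reg}(\rho)$. Taking tensor powers of any $\boldsymbol\omega\in\mathcal M_k$ and applying (14) to $\rho^{\otimes k}$ gives $e^*(\theta)\le\frac1k\Delta_\theta(\rho^{\otimes k}\|\boldsymbol\omega)$. Hence $e^*(\theta)=\mathbf I_\theta^{\rm reg}(\rho)$.

By Proposition 8, it remains to show that $\mathfrak P_n^{\rm dec}(r)$ is within a polynomial factor of

$$\mathfrak G_n=\sup_{\boldsymbol\sigma\in\mathcal M_n}\mathfrak F(\rho^{\otimes n}\|\boldsymbol\sigma,2nr).$$

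### B. Proof of the achievability part

We first treat one party. Let $\sigma$ be a state on $A$ and $K$ a positive integer. Suppose that at most $2^m$ positive operators $\gamma_{CA}$ are given, with possibly different systems $C$, each satisfying

$$\gamma_C\le\Gamma_C,\qquad\gamma_{CA}\le K^2\,\Gamma_C\otimes\sigma$$

for its own $\Gamma_C\geq0$. We claim that there are a state $\omega$ and an isometry $U:A\to\bar A\tilde A$, with $|\bar A|\le|A|$ and $|\tilde A|=K$, such that all these operators satisfy

$$\operatorname{Tr}_{\tilde A}U\gamma_{CA}U^\dagger\le L'\,\Gamma_C\otimes\omega. \tag{15}$$

Here $L'=O(n^3)$, uniformly in $\sigma$, when $K$ and the dimensions are $2^{O(n)}$.

After conjugating by $\Gamma_C^{-1/2}$, we may take $\Gamma_C=\mathbb 1$. Put $J=\lceil\log|A|\rceil$. For $0\le b<J$, let $P_b$ be the spectral projection of $\sigma$ for $(2^{-b-1},2^{-b}]$, and let $P_J$ cover the remaining eigenvalues. Omit zero projections. The ranks $d_b$ satisfy $2^{-b}d_b\le2$.

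Apply Lemma 16 to the operators $P_b\gamma_{CA}P_b$ on the range of $P_b$, with $|\bar A_b|=\lceil d_b/K\rceil$. If $d_b>K$, the outputs have norm at most

$$L\max\{1/|\bar A_b|,\ K2^{-b}\}\le4L/|\bar A_b| .$$

If $d_b\le K$, then $\bar A_b$ is trivial and each output is at most $\gamma_C\le\mathbb 1$, so the last bound again holds.

Let $U$ be the direct sum of these isometries, with $\bar A=\bigoplus_b\bar A_b$. A positive block matrix with at most $J+1$ diagonal blocks is at most $J+1$ times its block diagonal. This gives (15), with $\omega$ the uniform mixture of the $\pi_{\bar A_b}$ and $L'=4L(J+1)^2$. After padding $\bar A$ to dimension $|A|$, the isometry is realized by a unitary and a pure catalyst of dimension $K$.

Now take $K_j=\lfloor2^{nr_j}\rfloor$, any $\boldsymbol\sigma\in\mathcal M_n$, and an optimal feasible $\gamma$ for $\lambda_j=2\log K_j$. Apply the claim to each party $j$ in turn, with $C=RA_S$ for all $S\not\ni j$. Step $j$ replaces $K_j^2\sigma_j$ by a state $\omega_j$ in the constraints (4), at the cost of a common factor $L'$. The final product channel satisfies

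$$\mathcal N(\gamma)\le(L')^m\,\sigma_0\otimes\omega_1\otimes\cdots\otimes\omega_m .$$

Together with (6), this gives $\mathfrak P_n^{\rm dec}(r)\ge(4L')^{-m}\mathfrak G_n$.

### C. Proof of the optimality part

Fix a scheme with unitaries $U_j$ and a target $\omega_0\otimes\omega_1\otimes\cdots\otimes\omega_m$. As in [3], use Uhlmann's theorem to extend the target to a state $\eta$ that includes the discarded systems and preserves the fidelity. The inequality $\eta_{CD}\le|D|^2\eta_C\otimes\pi_D$ gives, for every $S$,

$$\eta_{R^n\bar A_S\tilde A_S}\le2^{2nr_S}\,\omega_0\otimes\bigotimes_{j\in S}(\omega_j\otimes\pi_{\tilde A_j}).$$

Undo the unitaries and trace out the catalysts. The resulting $\gamma$ has at least the original fidelity with $\rho^{\otimes n}$. It satisfies (4) with $\lambda=2nr$ and the states

$$\sigma_0=\omega_0,\qquad\sigma_j=\operatorname{Tr}_{A_j'}U_j^\dagger(\omega_j\otimes\pi_{\tilde A_j})U_j .$$

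To make $\sigma_1,\dots,\sigma_m$ positive definite, replace them by $(\sigma_j+\pi)/2$ and replace $\gamma$ by $2^{-m}\gamma$. Hence $\mathfrak P_n^{\rm dec}(r)\le2^m\mathfrak G_n$, and Theorem 7 follows. ∎

## VIII. Conclusion and Discussion

When the tasks of [3] are distributed, the interval of Rényi orders $[\frac12,1]$ becomes the cube $[\frac12,1]^m$. Each point of the cube selects an ordering of the parties, and the associated nested quasi-norm gives an additive divergence. By (14), every value of this divergence is recovered from the smoothing exponent.

Theorem 3 is consistent with the failure of simultaneous typicality [4]. That problem assigns each subset its own entropy, whereas local operations lead to rates that add over the parties. Additivity is what lets the construction along one chain satisfy every constraint in (9). We make no claim about independently chosen subset rates.

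Two limitations remain. The formula in Theorem 7 is regularized, like its single-party counterpart in [3]. Also, all our results concern the fidelity, and they do not determine the exponents under the trace distance.

## Appendix: Auxiliary Lemmas

The first inequality below is a form of Lieb's concavity theorem. We give the interpolation proof, in the spirit of [21].

**Lemma 14.** Let $\tau$ be a state on $CD$ and $0<u<\frac12$. For an operator $Y$ on $C$, a projection $P$ on $D$, and a projection $\Pi$ on $CD$,

$$\|\tau^u(Y\otimes P)\tau^{1/2-u}\|_2\le\|\tau_C^uY\tau_C^{1/2-u}\|_2,\qquad\|\tau^u\Pi\,\tau^{1/2-u}\|_2^2\le\operatorname{Tr}\tau\Pi .$$

*Proof.* By continuity, assume $\tau>0$. Put

$$B=\tau_C^uY\tau_C^{1/2-u},\qquad Y_z=\tau_C^{-z}B\tau_C^{z-1/2},\qquad f(z)=\tau^z(Y_z\otimes P)\tau^{1/2-z}.$$

On $\operatorname{Re}z=0$ we have $\|f(z)\|_2^2\le\operatorname{Tr}\tau_CY_z^\dagger Y_z=\|B\|_2^2$. On $\operatorname{Re}z=\frac12$ we have $\|f(z)\|_2^2\le\operatorname{Tr}\tau_CY_zY_z^\dagger=\|B\|_2^2$. The three-lines theorem at $z=u$ gives the first inequality.

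For the second, work in an eigenbasis of $\tau$ with eigenvalues $s_a$. The left side is $\sum_{a,b}s_a^{2u}s_b^{1-2u}|\Pi_{ab}|^2$. Now use $s_a^{2u}s_b^{1-2u}\le2us_a+(1-2u)s_b$. ∎

The next lemma is the matrix Chernoff bound [22, Theorem 1.1], simplified using $(e/L)^L\le2^{-L}$.

**Lemma 15.** Let $Y_i$ be independent positive semidefinite random matrices of dimension at most $D$, with $Y_i\le b\mathbb 1$ and $\sum_i\mathbb EY_i\le b\mathbb 1$. For $L\ge6$,

$$\Pr\Big\{\Big\|\sum_iY_i\Big\|>Lb\Big\}\le D\,2^{-L}.$$

The last lemma is an operator-norm decoupling bound. Its proof uses the Marcus–Pisier comparison between Haar and Gaussian matrices [23].

**Lemma 16.** Let $k$ positive semidefinite operators $\gamma_{CA}$ be given, with possibly different systems $C$. Suppose that $d=|\bar A||\tilde A|\ge|A|$ and that $|C|d\le D$ for each of them. There is an isometry $U:A\to\bar A\tilde A$ such that all of them satisfy

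$$\|\operatorname{Tr}_{\tilde A}U\gamma_{CA}U^\dagger\|\le L\max\Big\{\frac{\|\gamma_C\|}{|\bar A|},\frac{\|\gamma_{CA}\|}{|\tilde A|}\Big\},\qquad L=6k^2\ln(2D^2).$$

*Proof.* Embed $A$ in $\mathbb C^d$. For one of the operators, write $\gamma_{CA}^{1/2}=\sum_a|a\rangle\otimes v_a$, where $v_a$ maps $CA$ to $C$. Then $\sum_av_av_a^\dagger=\gamma_C$ and $\sum_av_a^\dagger v_a=\gamma_{CA}$. For a $d\times d$ matrix $G$, put

$$\mathcal T(G)=\sum_{x,y,a}\langle x,y|G|a\rangle\ |x\rangle\langle y|\otimes v_a,$$

where $x$ and $y$ label bases of $\bar A$ and $\tilde A$. We have $\mathcal T(U)\mathcal T(U)^\dagger=\operatorname{Tr}_{\tilde A}U\gamma_{CA}U^\dagger$.

For $d_1\times d_2$ matrices $B_i$ and independent standard real Gaussians $g_i$, [24, Theorem 4.1.1] states that

$$\mathbb E\Big\|\sum_ig_iB_i\Big\|\le\sqrt{2\nu\ln(d_1+d_2)},\qquad\nu=\max\Big\{\Big\|\sum_iB_iB_i^\dagger\Big\|,\Big\|\sum_iB_i^\dagger B_i\Big\|\Big\}.$$

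Let $G$ have independent standard real Gaussian entries. For $\mathcal T(G)$ we have $d_1+d_2\le2D^2$ and $\nu=\max\{|\tilde A|\,\|\gamma_C\|,\ |\bar A|\,\|\gamma_{CA}\|\}$.

In the polar decomposition $G=U|G|$, the factor $U$ is Haar orthogonal and independent of $|G|$, and $\mathbb E|G|=c\mathbb 1$ for some $c>0$. The moments

$$\mathbb E\operatorname{Tr}|G|^2=d^2,\qquad\mathbb E\operatorname{Tr}|G|^4=d^2(2d+1)\le3d^3$$

and Hölder's inequality give $c\ge\sqrt{d/3}$. By Jensen's inequality,

$$\mathbb E\|\mathcal T(U)\|\le c^{-1}\,\mathbb E\|\mathcal T(G)\|\le\sqrt{6\ln(2D^2)\,\nu/d}.$$

Divide by the right side and sum over the nonzero operators. Some $U$ makes this sum at most $k$, and this $U$ satisfies the claim. ∎

## References

1. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).
2. M. M. Wilde, A. Winter and D. Yang, Commun. Math. Phys. **331**, 593 (2014).
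3. K. Li and Y. Yao, *Operational interpretation of the sandwiched Rényi divergence of order 1/2 to 1 as strong converse exponents*, arXiv:2209.00554.
4. B. Collins, *The failure of simultaneous quantum typicality*, arXiv:2609.25726.
5. M. Berta and Y. Yao, *Strong converse exponents of partially smoothed information measures*, arXiv:2505.06050.
6. S.-B. Li, K. Li and L. Yu, *Two-parameter Rényi information quantities with applications to privacy amplification and soft covering*, arXiv:2511.02297.
7. R. Rubboli and M. Tomamichel, *The strong converse exponent of composable randomness extraction against quantum side information*, arXiv:2601.19182.
8. M. Berta, H.-C. Cheng, R. Rubboli and M. Tomamichel, *Strong converse exponent of quantum state merging*, arXiv:2608.27202.
9. *Strong converse exponent of quantum information decoupling*, arXiv:2612.39191.
10. *Strong converse exponents of quantum convex splitting and related tasks*, arXiv:2612.38882.
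11. M. Horodecki, J. Oppenheim and A. Winter, *Quantum state merging and negative information*, Commun. Math. Phys. **269**, 107 (2007).
12. N. Dutil and P. Hayden, *One-shot multiparty state merging*, arXiv:1011.1974.
13. P. Colomer and A. Winter, *Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks*, arXiv:2304.12114.
14. G. Pisier, *Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps*, Astérisque **247** (1998).
15. O. Fawzi, J. Kochanowski, C. Rouzé and T. Van Himbeeck, *Additivity and chain rules for quantum entropies via multi-index Schatten norms*, preprint (2025).
16. J. Kochanowski, O. Fawzi and C. Rouzé, *Two-indexed Schatten quasi-norms with applications to quantum information theory*, preprint (2026).
17. L. Drescher and O. Fawzi, *On simultaneous min-entropy smoothing*, arXiv:1312.7642.
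18. M. Hayashi and M. Tomamichel, J. Math. Phys. **57**, 102201 (2016).
19. S. Beigi, J. Math. Phys. **54**, 122202 (2013).
20. M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
21. A. Uhlmann, Commun. Math. Phys. **54**, 21 (1977).
22. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012).
23. M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton University Press (1981).
24. J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. **8**, 1 (2015).
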